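\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathbf{Reg}_{D}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{Dynamic Regret of Predictive Gradient Descent without Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a time-varying objective is determined by a parameter, gradient descent can be run on a forecast of that parameter. Ravier and Tarokh bounded the dynamic regret of this method by the path length of the minimizers and the total forecast error. We give a short, self-contained proof of their theorem, under the same assumptions and with constants at least as good. The proof is a single telescoping sum. It needs no contraction lemma, no nonexpansiveness of the projection, and no second derivatives. Changing one line gives a bound in terms of squared forecast errors.
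\end{abstract}

\section{Introduction}

Online convex optimization (OCO) models decisions that must be made before their cost is known. In round $t$, a player commits to a point $x_t$ of a convex set $\X$, then learns a convex function $f_t$ and pays $f_t(x_t)$. The dynamic regret compares the total payment over $T$ rounds with that of a player who always picks a minimizer $x_t^*$ of $f_t$ over $\X$:
\[
\Reg(\{x_t\}) := \sum_{t=1}^{T}\bigl(f_t(x_t)-f_t(x_t^*)\bigr).
\]

Zinkevich \cite{Z} showed how to bound this regret by the movement of the comparison points, using a telescoping sum of squared distances. For smooth and strongly convex objectives, the sharper bounds of \cite{MSJR,ZYYJZ} come from a different argument, based on the fact that a gradient step contracts the distance to the minimizer. The contraction argument also accommodates errors in the gradients \cite{DBTR,ASD}.

Ravier and Tarokh \cite{RT} applied it to \emph{parametric} problems, in which $f_t(x)=f(x,\theta_t)$ for a known function $f$ and the player descends along the gradient at a forecast $\hat\theta_t$. Their main theorem \cite[Theorem 1]{RT} rests on a contraction lemma quoted from \cite{ZYYJZ}. This paper makes two contributions.

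\begin{itemize}
\item We prove that theorem in full by telescoping alone. The reason this works is that the assumptions confine $\X$ to a ball around every minimizer, and the radius of that ball already supplies the constants usually derived from the contraction rate.
\item We show that the same calculation bounds the regret by the squared forecast errors, a regularity that \cite{RT} suggests but leaves unexplored.
\end{itemize}

Section \ref{sec:prelim} fixes the notation and assumptions. Section \ref{sec:results} states the results and compares the argument with earlier ones, and Section \ref{sec:conc} concludes. The Appendix contains the entire proof of the theorem and relies on no cited result.

\section{Preliminaries}\label{sec:prelim}

\subsection{Regularities}

The bound involves the path length of the minimizers and the parameter prediction regularity of \cite{RT}:
\[
\mathcal{P}^* := \sum_{t=2}^{T}\|x_t^*-x_{t-1}^*\|,
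\qquad
P^\theta := \sum_{t=2}^{T}\|\theta_t-\hat\theta_t\|.
\]
All norms are Euclidean.

\subsection{Assumptions on the Objective}

Let $\X\subseteq\mathbb{R}^n$ be nonempty, closed and convex, with projection $\Pi_\X$. The parameters and their forecasts are arbitrary elements of a set $\Theta\subseteq\mathbb{R}^m$, and $f(x,\theta)$ is differentiable in $x$. We use the four assumptions of \cite{RT}, with positive constants $G,L,\lambda,C_\theta$. They are needed only for $x,y\in\X$ and $\theta,\theta'\in\Theta$.

\begin{assumption}[Lipschitz continuity]\label{a:lip}
$|f(x,\theta)-f(y,\theta)|\le G\|x-y\|$.
\end{assumption}

\begin{assumption}[Smoothness]\label{a:smooth}
$f(y,\theta)\le f(x,\theta)+\ip{\nabla_x f(x,\theta)}{y-x}+\frac{L}{2}\|y-x\|^2$.
\end{assumption}

\begin{assumption}[Strong convexity]\label{a:strong}
$f(y,\theta)\ge f(x,\theta)+\ip{\nabla_x f(x,\theta)}{y-x}+\frac{\lambda}{2}\|y-x\|^2$.
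\end{assumption}

\begin{assumption}[Dependence on the parameter]\label{a:param}
$\|\nabla_x f(x,\theta)-\nabla_x f(x,\theta')\|\le C_\theta\|\theta-\theta'\|$.
\end{assumption}

By Assumption \ref{a:strong}, each $x_t^*$ exists and is unique. We take $\lambda\le L$. Assumptions \ref{a:smooth} and \ref{a:strong} force this unless $\X$ is a single point, in which case the regret is zero.

\section{Regret Bounds for Predictive Descent}\label{sec:results}

\begin{algorithm}[h]
\caption{Online Predictive Gradient Descent \cite{RT}}\label{alg}
\begin{algorithmic}
\State Choose $x_1\in\X$ and a step size $\eta>0$
\For{$t=2,\dots,T$}
\State Form a forecast $\hat\theta_t$ using $\theta_1,\dots,\theta_{t-1}$
\State Play $x_t=\Pi_\X\bigl(x_{t-1}-\eta\nabla_x f(x_{t-1},\hat\theta_t)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

The following bound holds however the forecasts in Algorithm \ref{alg} are produced.

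\begin{theorem}\label{thm}
Suppose that Assumptions \ref{a:lip}--\ref{a:param} hold and $0<\eta\le 1/L$. Put $\rho:=1-\eta\lambda\in[0,1)$. For every $C\in[\rho,1)$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\Reg(\{x_t\})\le
\frac{G\|x_1-x_1^*\|}{1-C}+\frac{GC}{1-C}\,\mathcal{P}^*+\frac{G\eta C_\theta}{1-C}\,P^\theta .
\end{equation}
\end{theorem}

Theorem 1 of \cite{RT} is the case
\[
C=C_{\eta,\lambda}:=\sqrt{1-\frac{2\eta\lambda}{1+\eta\lambda}},
\]
which is admissible because $1>C_{\eta,\lambda}^2=\rho/(1+\eta\lambda)\ge\rho^2$. In our proof the constants come from the next lemma, which does not involve the algorithm.

\begin{lemma}\label{lem}
Under Assumptions \ref{a:lip} and \ref{a:strong}, $\|u-x_t^*\|\le R:=G/\lambda$ for every $u\in\X$ and every $t$.
\end{lemma}

The argument, given in the Appendix, runs as follows. The regret of a round is at most a difference of squared distances plus two errors, one from the movement of the minimizer and one from the forecast. Lemma \ref{lem} bounds both errors, and the squared distances telescope. The common factor in \eqref{eq:main} appears because $R/\eta=G/(1-\rho)$.

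To see what has been removed, consider the proof in \cite{RT} together with the proof of the lemma it quotes \cite[Lemma 5]{ZYYJZ}. It has five stages:
\begin{enumerate}
\item Bound the loss after a hypothetical step taken with the true parameter.
\item Eliminate the function values, using the quadratic growth of $f_t$, to obtain a contraction.
\item Compare the hypothetical step with the actual one, using the nonexpansiveness of $\Pi_\X$.
\item Sum the resulting recursion and solve for $\sum_t\|x_t-x_t^*\|$.
\item Convert the distances back into function values.
\end{enumerate}
Stage 2 discards a difference of function values, and stage 5 has to recover one. We carry out stage 1 for the actual step, keep the function values, and sum. The only addition is Lemma \ref{lem}, whose proof is one line.

The shortest other proof we know is that of Ajalloeian, Simonetto and Dall'Anese \cite[Theorems 1 and 3]{ASD}, which already reaches the constant $\rho$. It keeps nonexpansiveness and stages 4 and 5. It obtains the contraction from the fixed-point equation for $x_t^*$ and a bound on the Jacobian of $x\mapsto x-\eta\nabla f_t(x)$. Assumptions \ref{a:lip}--\ref{a:param} do not provide a second derivative, however. The usual substitute is the Baillon--Haddad theorem, which requires its own proof, and further care on subsets of $\mathbb{R}^n$ \cite{WW}. The contraction used in \cite{DBTR} needs only first derivatives, but it requires $\eta<2\lambda/L^2$ and so does not in general cover all $\eta\le1/L$.

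Each of our ingredients is known. The one-step inequality \eqref{eq:step} is standard: its exact-gradient form is stage 1 above, and a version for noisy gradients is \cite[Lemma 2]{CDH}. Telescoping against a moving point is due to Zinkevich \cite{Z}. The two are combined in \cite[Theorem 4]{ASD} for objectives that are not strongly convex, where the resulting bound has an extra term linear in $T$. A form of Lemma \ref{lem} with radius $2G/\lambda$ is \cite[Lemma 2]{RSS}. Our contribution is to observe that, with the radius $G/\lambda$, these ingredients give the whole strongly convex theorem with no loss in its constants.

Keeping the function values has a further benefit. The proof leaves a negative quadratic term unused, and this term can absorb the forecast error.

\begin{corollary}\label{cor}
In Theorem \ref{thm}, the last term of \eqref{eq:main} may be replaced by $\frac{C_\theta^2}{2\lambda}\sum_{t=2}^T\|\theta_t-\hat\theta_t\|^2$.
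\end{corollary}

\begin{proof}
In the notation of the Appendix, $\varepsilon_td_t\le\frac{\varepsilon_t^2}{2\lambda}+\frac{\lambda}{2}d_t^2$. Use this in \eqref{eq:step}, and note that $\frac{\lambda}{2}-\frac{1}{2\eta}=-\frac{\rho}{2\eta}$. We obtain \eqref{eq:round} with $\varepsilon_t^2/(2\lambda)$ in place of $R\varepsilon_t$, and the summation is unchanged.
\end{proof}

\begin{example}
Let $\X=\Theta$ be the closed unit ball and $f(x,\theta)=\frac12\|x-\theta\|^2$, so that $\lambda=L=C_\theta=1$. Take $\eta=1$ and $x_1=\theta_1$. Then $x_t=\hat\theta_t$ for $t\ge2$, and Corollary \ref{cor} holds with equality for $C=0$.
\end{example}

\section{Conclusion}\label{sec:conc}

We have derived the regret bound of \cite{RT} for Algorithm \ref{alg} by summing one inequality per round. The argument bounds the regret directly and does not estimate $\sum_t\|x_t-x_t^*\|$. For that quantity, and for the variant with several descent steps per round in \cite[Corollary 1]{RT}, contraction remains the natural tool. It would be interesting to know whether telescoping can also recover the constants of that variant.

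\appendix

We use one fact from calculus. For differentiable $\phi$ and $u,v\in\X$,
\begin{equation}\label{eq:dir}
\ip{\nabla\phi(u)}{u-v}
=\lim_{s\downarrow0}\frac{\phi(u)-\phi(u+s(v-u))}{s}
\le
\begin{cases}
0 & \text{if $u$ minimizes $\phi$ over $\X$},\\
G\|u-v\| & \text{if $\phi$ is $G$-Lipschitz on $\X$}.
\end{cases}
\end{equation}

\subsection{Proof of Lemma \ref{lem}}

Write Assumption \ref{a:strong} for the points $u$ and $x_t^*$ in both orders, add, and apply \eqref{eq:dir}:
\[
\lambda\|u-x_t^*\|^2
\le\ip{\nabla f_t(u)}{u-x_t^*}+\ip{\nabla f_t(x_t^*)}{x_t^*-u}
\le G\|u-x_t^*\|. \tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm}}

Let $d_t=\|x_t-x_t^*\|$ and $\varepsilon_t=C_\theta\|\theta_t-\hat\theta_t\|$. Fix $t\ge2$, and abbreviate $x=x_{t-1}$, $y=x_t$, $z=x_t^*$ and $g=\nabla_xf(x,\hat\theta_t)$.

The point $y$ minimizes $\|\cdot-(x-\eta g)\|^2$ over $\X$, so \eqref{eq:dir} gives
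\begin{equation}\label{eq:proj}
2\eta\ip{g}{y-z}\le2\ip{x-y}{y-z}=\|x-z\|^2-\|y-x\|^2-d_t^2 .
\end{equation}
Expand $f_t(y)$ and $f_t(z)$ around $x$ by Assumptions \ref{a:smooth} and \ref{a:strong} respectively, using $L\le1/\eta$. Then replace $\nabla f_t(x)$ by $g$, which costs at most $\varepsilon_td_t$ by Assumption \ref{a:param}, and insert \eqref{eq:proj}:
\begin{align}
f_t(y)-f_t(z)
&\le\ip{\nabla f_t(x)}{y-z}+\frac{1}{2\eta}\|y-x\|^2-\frac{\lambda}{2}\|x-z\|^2\notag\\
&\le\frac{\rho\|x-z\|^2-d_t^2}{2\eta}+\varepsilon_td_t .\label{eq:step}
\end{align}

By Lemma \ref{lem}, the numbers $\|x-z\|$, $d_{t-1}$ and $d_t$ lie in $[0,R]$. The first two differ by at most $\|x_t^*-x_{t-1}^*\|$, so $\|x-z\|^2\le d_{t-1}^2+2R\|x_t^*-x_{t-1}^*\|$. Since $0\le\rho\le1$, it follows that
\begin{equation}\label{eq:round}
f_t(x_t)-f_t(x_t^*)\le
\frac{\rho}{2\eta}\bigl(d_{t-1}^2-d_t^2\bigr)
+\frac{\rho R}{\eta}\|x_t^*-x_{t-1}^*\|+R\varepsilon_t .
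\end{equation}

Sum over $t=2,\dots,T$. The first term telescopes to at most $\rho d_1^2/(2\eta)\le\rho Rd_1/\eta$. By Assumption \ref{a:lip}, round $1$ contributes at most $Gd_1=(1-\rho)Rd_1/\eta$. Hence
\[
\Reg(\{x_t\})\le\frac{R}{\eta}\bigl(d_1+\rho\,\mathcal{P}^*+\eta C_\theta P^\theta\bigr).
\]
As $R/\eta=G/(1-\rho)$, this is \eqref{eq:main} for $C=\rho$. The right side of \eqref{eq:main} is nondecreasing in $C$, so the bound holds for every $C\in[\rho,1)$. \hfill$\square$

\end{document}
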